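# Learning with Graph Mincuts: Optimal Sample Sizes and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data can stand in for labels when the classes occupy connected, well-separated regions. For $k$ round regions in $D$ dimensions, Blum and Chawla (2001) showed that graph mincut has error $O(\epsilon)$ given $O((k/\epsilon)\log k)$ labeled and $O((D+\log(1/V))/V)$ unlabeled examples. Here $V$ is the volume of a ball whose radius is a quarter of the separation. We show that the need for unlabeled data is governed instead by the volume $W=\Theta(\sqrt D\,V)$ of a cylinder. We determine the minimax error for all sample sizes, up to absolute constants in front and in the exponents, and show that mincut attains it without knowing any parameter. In particular, $O(k/\epsilon)$ labeled and $O(W^{-1}\log(2+1/(kW)))$ unlabeled examples suffice. In fixed dimension we also find the exact threshold. With $m\ll 1/W$ labels and slightly fewer than $W^{-1}\ln(1/(mW))$ examples, no algorithm does asymptotically better than guessing in the worst case. With slightly more, mincut has error at most $\epsilon+k/m+o(1)$.

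## 1. Introduction

Labels are often expensive and unlabeled examples cheap. If each class consists of a few connected regions, the unlabeled examples can trace out the regions, and a few labels can then name them. How much unlabeled data does this take, and can a simple algorithm make do with the minimum?

Blum and Chawla (2001) studied this setting for the graph mincut algorithm. In their model, data is uniform on $k$ regions of total volume 1, at distance at least $\delta$ from each other. All but an $\epsilon$ fraction of each region can be reached by moving a ball of radius $\delta/4$ around inside it. Their Theorem 4.1 states that

$$O\Big(\frac k\epsilon\log k\Big)\text{ labeled and }\ O\Big(\frac1{V_{\delta/4}}\log\frac1{V_{\delta/8}}\Big)\text{ unlabeled examples}$$

suffice for error $O(\epsilon)$, where $V_\rho$ is the volume of a ball of radius $\rho$. The proof covers the regions with balls and waits until each ball contains an example.

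Later work has gone in two directions. The first concerns classification rates under cluster assumptions (Rigollet, 2007; Singh et al., 2008; Tan & Zang, 2026). These results allow noisy labels, but do not identify the least amount of unlabeled data needed as a function of dimension and thickness. Once the regions are known, the standard missing-mass bound (see Berend & Kontorovich, 2012) removes the factor $\log k$ above, and we claim no novelty for that step.

The second direction concerns the connectivity of neighborhood graphs. Precise asymptotics are known for a fixed domain and a shrinking radius (Penrose, 2003; Penrose & Yang, 2025), and for straight planar strips (Balister et al., 2016). For thick clusters of arbitrary shape, the closest results we know are those of Chaudhuri and Dasgupta (2010) and Chaudhuri et al. (2014), who treat the more general problem of estimating a cluster tree. Their connectivity guarantees require $n$ to be at least of order $(D\log n)/V$, where $V$ is the mass of a ball as thick as the cluster. Their lower bound, which is for recovering clusters rather than predicting labels, has the smaller order $(\sqrt D\,V)^{-1}\log(1/(\sqrt D\,V))$.

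In this paper we prove matching upper and lower bounds in the Blum–Chawla model. Let $V=V_{\delta/4}$, and let $W$ be the volume of a cylinder of radius $\delta/4$ and length $\delta$. Our first two results combine to say the following.

> With $m$ labeled examples among $n$ in total, the best worst-case error of any algorithm is of order
> $$\min\Big\{1,\ \epsilon+\frac{k\,e^{-\Theta(mV)}+n\,e^{-\Theta(nW)}}{m}\Big\},$$
> and graph mincut achieves it. All constants are independent of the dimension.

This lowers the unlabeled sample size of Blum and Chawla by a factor of order at least $\sqrt D$. The factor is of order at least $D^{3/2}/\log D$ when $1/V$ is polynomial in $D$. Our third result is that in fixed dimension learning has an all-or-nothing threshold at $n=W^{-1}\ln(1/(mW))$. Mincut is therefore optimal even in the leading constant.

Section 2 describes the model and the algorithm. Section 3 proves the upper bound, Section 4 the lower bound, and Section 5 the sharp threshold. Section 6 concludes.

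## 2. The Generative Model and the Mincut Algorithm

Let $D\ge2$ and $0<r\le\delta/4$. The model of Blum and Chawla is the case $r=\delta/4$. We write $B(p,\rho)$ for the open ball in $\mathbb R^D$, and $K^\rho$ for the set of points at distance less than $\rho$ from a set $K$.

The *core* (or $r$-interior) of a measurable region $R$ is the closed set $K=\{p:B(p,r)\subseteq R\}$. Its *body* is $H=K^r$, and its *tendrils* are $R\setminus H$. The region is *$(\epsilon,r)$-round* if its core is nonempty and connected and its tendrils hold at most an $\epsilon$ fraction of its volume. These are the original definitions, up to a null set.

An *instance* consists of at most $k$ such regions, of total volume 1 and pairwise at distance at least $\delta$, each with a label $+$ or $-$. We draw $m\ge1$ labeled and $u\ge1$ unlabeled examples independently and uniformly from their union, and put $n=m+u$. The *error* of an algorithm is the expected fraction of unlabeled examples it misclassifies. The *minimax error* $\mathrm{err}^*$ is the infimum over all algorithms of the worst-case error over instances. These algorithms may be randomized and may know every parameter.

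Let $G$ be the graph joining examples at distance less than $\delta$. We consider two algorithms from Blum and Chawla (2001).

1. **Mincut-$\delta$** outputs a labeling that agrees with the labeled examples and cuts as few edges of $G$ as possible.
2. **Mincut-$\delta_0$** does the same with $\delta$ replaced by the largest threshold $\delta_0\le\infty$ at which a cut of value zero exists. It needs no parameters.

Call an algorithm *$\delta$-consistent* if its output agrees with the labeled examples and is constant on each component of $G$. The true labeling cuts no edge of $G$, so the minimum cut of $G$ is zero and $\delta_0\ge\delta$. Hence both algorithms are $\delta$-consistent, and this is the only property we use.

A *piece* is a connected component of the subgraph of $G$ induced by the examples in one body. A $\delta$-consistent algorithm is correct on every piece that contains a labeled example. Examples in different pieces are at distance at least $\delta$.

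Finally, let $S_\rho$ be the volume of a $(D-1)$-dimensional ball of radius $\rho$, and set

$$V=V_r,\qquad W=\delta S_r,\qquad W_0=V+(\delta-2r)S_r .$$

These are the volumes of a ball, a cylinder of length $\delta$, and the same cylinder with its ends rounded off. Since $V\le 2rS_r\le W/2$, we have

$$W/2\le(1-2r/\delta)\,W\le W_0\le W. \tag{1}$$

Also,

$$\frac WV=\frac{\delta}{r}\cdot\frac{\Gamma(D/2+1)}{\sqrt\pi\,\Gamma(D/2+1/2)}=\Theta\Big(\frac\delta r\sqrt D\Big).$$

## 3. Result #1: a Dimension-Free Guarantee

Must the sample cover the regions before mincut succeeds? It is enough that the sample breaks into few pieces, and we can count pieces without using a cover.

**Theorem 3.1** *Consider any $\delta$-consistent algorithm and any instance.*

*(a) The error is at most*
$$\epsilon+\frac{k\,e^{-mV/2}+2n\,e^{-(n-1)W_0}}{m}.$$
*In particular, it is at most $4\epsilon$ if $m\ge k/\epsilon$ and $n\ge\frac8W\ln\frac{3}{kW}$.*

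*(b) Let $\epsilon,\beta\in(0,1)$. If $\min(m,u)\ge\frac3\epsilon\big(k+\ln\frac3\beta\big)$ and $n\ge\frac8W\ln\frac9{\beta kW}$, then with probability at least $1-\beta$ the fraction of unlabeled examples misclassified is at most $3\epsilon$.*

The proof uses three lemmas.

**Lemma 3.2** *If a connected set $\Gamma$ contains two points at distance $\ell$, then $\mathrm{vol}(\Gamma^\rho)\ge V_\rho+\ell S_\rho$.*

**Proof:** Take the points to be $0$ and $\ell e_1$. For $0\le h\le\ell$, the hyperplane $x_1=h$ meets $\Gamma$, so its intersection with $\Gamma^\rho$ contains a $(D-1)$-dimensional ball of radius $\rho$. In addition, $\Gamma^\rho$ contains a half-ball in $x_1<0$ and another in $x_1>\ell$. ∎

In particular, cores are bounded and hence compact.

The next lemma is the main step. We order the examples and count those with no earlier neighbor. Kahle (2011) used such a count in convex bodies, ordering by distance from the origin. Chaudhuri and Dasgupta (2010) tracked the progress of examples along a path in order to connect two given points. Here a single path orders the whole body.

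**Lemma 3.3** *If $N$ is the number of pieces in a body $H$, then*
$$\mathbb E\,(N-1)_+\le n\,\mathrm{vol}(H)\,e^{-(n-1)W_0}.$$

**Proof:** Let $K$ be the core. Fix $0<\tau<r/2$, and put $\rho=r-\tau$ and $\ell=\delta-2r$. The set $K^\tau$ is open and connected, so some continuous path $\gamma:[0,1]\to K^\tau$ visits every point of a finite $\tau$-net of $K$. Let $T$ be the set of points at distance at most $\rho$ from the path. Then $T\subseteq H$, and $T$ contains all points within $r-2\tau$ of $K$. Thus $\mathrm{vol}(H\setminus T)\to0$ as $\tau\to0$.

For $x\in T$, define the arrival time
$$t(x)=\min\{t:|x-\gamma(t)|\le\rho\}.$$
Let $t_0$ be the largest $t\in[0,1]$ with $\operatorname{diam}\gamma([0,t])\le\ell$. Call $x$ *early* if $t(x)\le t_0$, and *late* otherwise. Any two early points are at distance at most $\ell+2\rho<\delta$.

Suppose $x$ is late. By continuity, there is an $s<t(x)$ for which the arc $\gamma([s,t(x)])$ has diameter exactly $\ell$. Let $F(x)\subseteq T$ be the open $\rho$-neighborhood of this arc. It has three properties.

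- Its volume is at least $V_\rho+\ell S_\rho$, by Lemma 3.2.
- Every $y\in F(x)$ satisfies $|y-x|\le\ell+2\rho<\delta$.
- Every $y\in F(x)$ satisfies $t(y)<t(x)$. Indeed, $|y-\gamma(t)|<\rho$ for some $t\le t(x)$, and since this inequality is strict we may take $t<t(x)$.

Now consider the components of the graph induced by the examples in $T$. At most one of them contains an early example. In each of the others, choose an example $x$ with least arrival time. Then $x$ is late, and $F(x)$ contains no example by the last two properties. For a given example, the probability that it is late and that its set $F$ misses the other $n-1$ examples is at most $\mathrm{vol}(H)\,e^{-(n-1)(V_\rho+\ell S_\rho)}$. Each example in $H\setminus T$ adds at most one component. Therefore
$$\mathbb E\,(N-1)_+\le n\,\mathrm{vol}(H)\,e^{-(n-1)(V_\rho+\ell S_\rho)}+n\,\mathrm{vol}(H\setminus T).$$
Let $\tau\to0$. ∎

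The third lemma is the usual leave-one-out argument.

**Lemma 3.4** *Let $\mathcal F$ be a family of pieces determined by the unordered set of all $n$ examples. The probability that a given unlabeled example lies in a member of $\mathcal F$ with no labeled example is at most $\mathbb E|\mathcal F|/(m+1)$.*

**Proof:** Consider the given example together with the $m$ labeled ones. At most $|\mathcal F|$ of these $m+1$ examples lie in a member of $\mathcal F$ that contains none of the other $m$. By exchangeability, each is equally likely to do so. ∎

**Proof of Theorem 3.1:** Let $Z$ be the sum of $(N-1)_+$ over the bodies. Lemma 3.3, (1), and $n\ge2$ give
$$\mathbb EZ\le n\,e^{-(n-1)W_0}\le n\,e^{-nW/4}\le\frac3W\,e^{-nW/8}. \tag{2}$$

(a) A given unlabeled example can be misclassified in only three ways.

First, it may lie in a tendril. This has probability at most $\epsilon$.

Second, its body may contain no labeled example. The bodies have volumes $a_i\ge V$, so this has probability
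$$\sum_i a_i(1-a_i)^m\le e^{-mV/2}\sum_i a_ie^{-ma_i/2}\le\frac km\,e^{-mV/2}.$$

Third, its body may have at least two pieces, while its own piece has no labeled example. Such bodies have at most $2Z$ pieces in total. By Lemma 3.4, this has probability at most $2\,\mathbb EZ/m$.

Adding these bounds and using (2) proves both claims.

(b) By (2), $\mathbb EZ\le\beta k/3$. So, except with probability $\beta/3$, there are at most $k+Z\le2k$ pieces. Condition on an unordered sample with this property. The labeled examples form a uniformly random $m$-subset of it. A fixed set of at least $\epsilon u$ examples is entirely unlabeled with probability at most
$$(u/n)^{\epsilon u}\le e^{-\epsilon mu/n}\le e^{-\epsilon\min(m,u)/2}\le 4^{-k}\beta/3 .$$
There are at most $4^k$ unions of pieces. Hence, except with probability $\beta/3$, the pieces with no labeled example contain fewer than $\epsilon u$ examples in total. Finally, by the Chernoff bound, the probability that more than $2\epsilon u$ unlabeled examples fall in tendrils is at most $e^{-\epsilon u/3}\le\beta/3$. ∎

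### 3.1 Discussion

The saving has two sources. An extra piece forces a whole tube to be empty, and a tube has $\Omega(\sqrt D)$ times the volume of a ball. Also, our union bound runs over the $n$ examples rather than over a cover, whose size may carry a factor $2^D$.

Uniformity is not essential here. Suppose the density is at least $\lambda$ on the bodies, and the tendrils have probability at most $\epsilon$. Then the same proof applies with $V$, $W$ and $W_0$ multiplied by $\lambda$.

## 4. Result #2: a Matching Lower Bound

Could another algorithm do better, for instance by guessing how to bridge gaps in the sample? We show that every term in Theorem 3.1 is necessary. Define
$$\Phi(a)=\min\Big\{1,\ \epsilon+\frac{k\,e^{-amV}+n\,e^{-anW}}m\Big\}.$$

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. If $D\ge2$, $k\ge2$, $0\le\epsilon\le1/2$, $kV\le1/2$ and $W\le1/68$, then for all $m,u\ge1$,*
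$$c\,\Phi(140)\le\mathrm{err}^*\le2\,\Phi(1/4).$$
*Every $\delta$-consistent algorithm achieves the upper bound.*

The conditions on $V$ and $W$ only leave room for the constructions. For comparison, no instance has more than $1/V$ regions.

The main construction is a ladder with one positive rail and one negative rail, in which each rung is cut once. Chance gaps in the sample look exactly like the true cut. The device of hiding a gap in a long cylinder appears in the lower bound of Chaudhuri and Dasgupta (2010). Using many rungs lets us account for labels and obtain a bound on the average error.

Let $\psi(\lambda)=\lambda/(1+\sqrt\lambda)^2$. This function increases to 1 and is at least $\min(1,\lambda)/4$.

**Lemma 4.2** *Let $k\ge2$, and let $J,q$ be positive integers with $17JqW<1$. Then*
$$\mathrm{err}^*\ge\tfrac12\,(1-17JqW)\,(1-1/J)^m\;\psi\big(q(1-v)^n\big)$$
*with $v=3W/2$. If $\epsilon q\ge1$, the same bound holds with $v=W$.*

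**Proof:** *The ladder.* Let $\Lambda\ge8qδ$ be a length to be chosen below. The left rail is the open $r$-neighborhood of the segment from $0$ to $2\delta(J+1)e_2$. The right rail is its translate by $\Lambda e_1$. For $1\le j\le J$, rung $j$ consists of the points with $0<x_1<\Lambda$ at distance less than $r$ from the axis $2\delta je_2+\mathbb Re_1$. Its *middle* is the part with $4q\delta<x_1<\Lambda-4q\delta$.

Each rung has $q$ left sites $b=2\delta i$ and $q$ right sites $b=\Lambda-2\delta i$, where $q\le i<2q$. At each site we define a *hole*, using one of two shapes throughout.

- A *flat hole* is the part of the rung with $|x_1-b|\le\delta/2$. Its volume is $W$.
- A *round hole* is the part with $|x_1-b|\le\delta/2+r$, minus the two open balls of radius $r$ centered on the axis at $x_1=b\pm(\delta/2+r)$. Its volume is at most $3W/2$.

We use round holes for the first claim and flat holes for the second. Since $\psi$ is increasing, it suffices to prove the bound with $v$ equal to the actual volume of a hole. The holes are disjoint from each other, from the rails, and from the middles.

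Remove one hole from each rung, chosen independently and uniformly. Each rung splits into two *stubs*. The left rail with its stubs is the positive region, and the right rail with its stubs is the negative region. The two regions are at distance at least $\delta$.

The volume remaining outside the middles does not depend on $\Lambda$ or on the chosen holes. It is at most
$$2\big(2(J+1)W+V\big)+8JqW\le17JqW.$$
We can therefore fix $\Lambda$ so that the total volume is 1. The middles then have total volume at least $1-17JqW$.

*Roundness.* By symmetry, it is enough to consider the positive region $R$. Let $b_j$ be the site removed from rung $j$. Let $\Gamma$ consist of the left rail's segment and, for each $j$, the part of axis $j$ with $0\le x_1\le b_j-\delta/2-r$. Then $\Gamma$ is connected and lies in the core. With round holes, $R=\Gamma^r$, so there are no tendrils. With flat holes, the tendrils lie in the last length $r$ of each stub. Stubs have length at least $q\delta$, so the tendril fraction is at most $1/q\le\epsilon$.

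To see that the whole core is connected, let $B(p,r)\subseteq R$. If this ball meets no stub, it lies in the rail, and $p$ is on the rail's segment. Otherwise it meets some stub $j$ and lies in the slab $|x_2-2\delta j|<3r$. Within this slab, $R$ is the union of stub $j$ and a straight section of the rail. Move the origin to $2\delta je_2$. For each $i\ge2$, every line parallel to $e_i$ meets this union in a possibly empty interval symmetric about $x_i=0$. So the union contains the reflection of the ball in $x_i=0$, and all translates between the ball and its reflection. We can thus slide $p_2,\dots,p_D$ to zero in turn without leaving the core. The final center lies on the axis with $0\le p_1\le b_j-\delta/2-r$, so it belongs to $\Gamma$.

*The error.* Condition on a given unlabeled example being at a point $x$ in the middle of rung $j$. Condition also on the holes removed from the other rungs. The hole of rung $j$ is still uniform, and the label of $x$ is determined by whether that hole is on the left or on the right.

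Let $E$ be the event that no labeled example lies in the part of rung $j$ outside the rails. The $J$ such parts are disjoint and equally likely, so $\Pr(E)\ge(1-1/J)^m$ whichever hole is removed. On $E$, the observed labels are determined by the positions and the holes of the other rungs.

Let $N_L$ and $N_R$ count the left and right holes of rung $j$ that contain no example. View the other $n-1$ examples as points of the support with rung $j$ restored. Their joint density is $N_L/q$ given that the removed hole is on the left, and $N_R/q$ given that it is on the right. Hence every algorithm misclassifies $x$ with probability at least
$$\frac12\int_E\frac{\min(N_L,N_R)}q=\frac12\Pr(E)\;\mathbb E\Big[\frac{N_R}{\max(N_L,N_R)}\;\Big|\;\text{left},E\Big]. \tag{3}$$

Fix the removed left hole and condition on $E$. Each right hole is empty with probability $(1-v)^{u-1}$. Put $\lambda=q(1-v)^{u-1}$.

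Condition further on one particular right hole being empty. The other $u-1$ unlabeled examples are then independent and uniform on the rest of the support. With $v'=v/(1-v)$, each remaining hole is empty with probability $(1-v')^{u-1}\le\lambda/q$. Two of them are both empty with probability $(1-2v')^{u-1}\le(1-v')^{2(u-1)}$. So $N_L-1$ and $N_R-1$ have a common mean at most $\lambda$, and each has variance at most $\lambda$. The conditional expectation of $\max(N_L,N_R)$ is therefore at most
$$1+\lambda+\sqrt{2\lambda}\le(1+\sqrt\lambda)^2 .$$

Write the numerator $N_R$ in (3) as a sum of $q$ indicators, and apply Jensen's inequality to each term. The expectation in (3) is then at least $\psi(\lambda)\ge\psi(q(1-v)^n)$. Integrating over $x$ in the middles bounds the average error over our random instance, and hence the worst-case error. ∎

**Proof of Theorem 4.1:** The upper bound follows from Theorem 3.1(a) and (2). For the lower bound, it suffices to treat the three terms of $\Phi$ separately, each truncated at 1.

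*The term in $n$.* Use Lemma 4.2 with $v=3W/2$, noting that $1-v\ge e^{-2W}$.

If $mW\le1/68$, take $J=2m$ and $q=\lfloor1/(68mW)\rfloor$. Then $17JqW\le1/2$ and $(1-1/J)^m\ge1/2$. Since $1/W\ge ne^{-nW}$,
$$\mathrm{err}^*\ge\frac1{32}\min\Big\{1,\frac{e^{-2nW}}{136\,mW}\Big\}\ge\frac1{32}\min\Big\{1,\frac{n\,e^{-3nW}}{136\,m}\Big\}.$$

If $mW>1/68$, take $q=1$ and $J=\lfloor1/(34W)\rfloor\ge2$. Then $(1-1/J)^m\ge e^{-2m/J}\ge e^{-136nW}$. Since $n/m\le68nW\le68e^{nW}$,
$$\mathrm{err}^*\ge\frac1{16}e^{-138nW}\ge\frac{n\,e^{-139nW}}{1088\,m}.$$

*The term in $k$.* Let $a=\max\{V,1/(2\max(m,k))\}$, so that $a\le1/(2k)$. Take $k-1$ balls of volume $a$ and one ball holding the remaining volume. Place them far apart and give them independent uniform labels. An example in a small ball with no labeled example is misclassified with probability $1/2$. Thus
$$\mathrm{err}^*\ge\tfrac12(k-1)a(1-a)^m\ge\frac1{8e}\min\{1,k/m\}\,e^{-2mV}.$$
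If $k\le m$, this is the required bound. If $k>m$, then $mV\le1/2$ and the right side is at least an absolute constant.

*The term $\epsilon$.* Assume $\epsilon>0$. Take a positive ball and a negative ball, each of volume $(1-\epsilon)/2\ge V$. Add $M$ pairs of tiny balls, each of volume $\epsilon/(2M)<V$, with all balls far apart. In each pair, assign one ball at random to the positive region and the other to the negative region. The tiny balls are tendrils, and both regions are $(\epsilon,r)$-round. An example in a pair with no labeled example is misclassified with probability $1/2$. So $\mathrm{err}^*\ge(\epsilon/2)(1-\epsilon/M)^m$, which tends to $\epsilon/2$ as $M\to\infty$. ∎

### 4.1 Discussion

Theorem 4.1 shows that the sample sizes in Theorem 3.1(a) have the right order. Suppose we want error $O(\epsilon)$, with $\epsilon$ small. If $kV\le\epsilon$, the term in $k$ forces $m=\Omega(k/\epsilon)$, however much unlabeled data there is.

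Now let $m=O(k/\epsilon)$. Because $n\ge m$, the term in $n$ first forces $nW\ge1$. It also forces $ne^{-140nW}=O(k)$. Together these give $n=\Omega(W^{-1}\log(1/(kW)))$ whenever $kW$ is below a small constant. These conclusions are uniform in the dimension.

## 5. Result #3: a Sharp Threshold

We now find the constant in the exponent when labels are scarce, meaning $mW\to0$. Put
$$n^*=\frac1W\ln\frac1{mW}.$$
In this regime $m=o(n^*)$, so it makes no difference whether we count all examples or only the unlabeled ones.

**Theorem 5.1** *Fix $\eta\in(0,1)$, and consider any sequence of parameters with $k\ge2$ and $mW\to0$.*

*(a) If $n\le(1-\eta)n^*$ and $\epsilon\ge\sqrt{mW}$ (for instance, if $\epsilon>0$ is fixed), then $\mathrm{err}^*\to1/2$.*

*(b) If $n\ge(1+\eta)n^*$, and $D$ and $\delta/r$ are fixed, then every $\delta$-consistent algorithm has error at most $\epsilon+k/m+o(1)$, uniformly over instances.*

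*(c) If $n\ge(1+\eta)(W/W_0)\,n^*$, the conclusion of (b) holds even when $D$ and $\delta/r$ vary.*

Part (b) needs a new argument, since Lemma 3.3 has $W_0$ in the exponent where we need $W$. We will show that separating two substantial pieces requires an empty volume of almost $W$, whatever the shape of the region. The discretization into cubes is standard for random geometric graphs (Penrose, 2003). We also use two classical facts, in which $\mathcal H^{D-1}$ denotes $(D-1)$-dimensional Hausdorff measure.

- *Isoperimetry in a ball* (Burago & Maz'ya, 1969; Bokowski & Sperner, 1979). If an open set $O$ contains exactly half the volume of an open ball $B$ of radius $\rho$, then $\mathcal H^{D-1}(B\cap\partial O)\ge S_\rho$.
- *The coarea inequality* (Federer, 1969). If $g:\mathbb R^D\to\mathbb R$ is 1-Lipschitz and $T$ is open, then $\mathrm{vol}(T\cap\{0<g<h\})\ge\int_0^h\mathcal H^{D-1}(T\cap\{g=t\})\,dt$.

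**Lemma 5.2** *For each $\theta\in(0,1)$ there is a constant $C=C(D,\delta/r,\theta)$ such that, on every instance, every $\delta$-consistent algorithm has error at most*
$$\epsilon+\frac km+C\,e^{-(n-1)V/4}+\frac{C\,e^{-(1-\theta)nW}}{mW}.$$

**Proof:** Put $\rho=r-2\tau$, where $\tau/r\in(0,1/4)$ depends only on $D$ and $\theta$ and is small enough that
$$V_\rho\ge V/2\qquad\text{and}\qquad(\delta-2\tau)S_\rho\ge(1-\theta)W .$$
Let $L=2r\lceil4W/V\rceil$. Partition space into congruent half-open cubes of diameter $\tau$. A ball of radius $L+4r$ contains at most $M=M(D,\delta/r,\theta)$ cubes. A cube is *occupied* if it contains an example, and *empty* otherwise.

Consider a region with core $K$ and body $H$, and a point $p\in K^\tau$. Every cube meeting $B(p,\rho)$ lies in $H\cap B(p,r)$. Call $p$ *full* if occupied cubes cover more than half the volume of $B(p,\rho)$. In that case the examples in the cubes meeting $B(p,\rho)$ are mutually adjacent, so they belong to one piece $A(p)$. Call a piece *large* if it equals $A(p)$ for some full $p$.

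*Claim.* If $H$ has at least two large pieces and $A$ is one of them, then there is a $p\in K^\tau$ within distance $r$ of $A$ such that the empty cubes contained in $H\cap B(p,L+r)$ have total volume at least $(1-\theta)W$.

To prove this, take a path $\gamma:[0,1]\to K^\tau$ from a full point with piece $A$ to a full point with another piece. Let $I$ be the set of times $t$ at which $\gamma(t)$ is full with piece $A$, and let $t_1=\sup I$. Choose $t_0\in I$ so close to $t_1$ that $\gamma([t_0,t_1])\subseteq B(p,r)$, where $p=\gamma(t_0)$. Follow the path from $t_0$ until it first reaches distance $L$ from $p$, or until it ends. Call this arc $\Gamma$. Every cube meeting $\Gamma^\rho$ lies in $H\cap B(p,L+r)$.

*Case 1: $\Gamma$ contains no full point with a piece other than $A$.* Then $\Gamma$ stops before the end of the path, so it reaches distance $L$ from $p$. Choose points of $\Gamma$ at distances $2r,4r,\dots,L$ from $p$. They occur after time $t_1$, so none is full. Their $\rho$-balls are disjoint, and empty cubes cover volume at least $V_\rho/2\ge V/4$ of each. The total is at least $W$.

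*Case 2: $\Gamma$ contains a full point $p'$ with $A(p')\ne A$.* Let $g(x)$ be the distance from $x$ to the union of the cubes that contain an example of $A$. Then $g=0$ on those cubes, and $g\ge\delta-2\tau$ on every cube containing an example of another piece. Hence every point of $\Gamma^\rho$ with $0<g<\delta-2\tau$ lies in an empty cube.

Fix $0<t<\delta-2\tau$. The open set $\{g<t\}$ covers more than half of $B(p,\rho)$ and less than half of $B(p',\rho)$. By continuity, it covers exactly half of $B(y,\rho)$ for some $y\in\Gamma$. Its boundary lies in $\{g=t\}$, so isoperimetry gives $\mathcal H^{D-1}(\Gamma^\rho\cap\{g=t\})\ge S_\rho$. By the coarea inequality, the empty volume is at least $(\delta-2\tau)S_\rho\ge(1-\theta)W$. This proves the claim.

Next we count large pieces. Let $P$ be a maximal subset of the union of the cores with pairwise distances at least $2r$. The $r$-balls around its points are disjoint and lie in the regions, so $|P|\le1/V$. Call $z\in P$ *deficient* if the empty cubes contained both in $B(z,L+4r)$ and in a body have total volume at least $(1-\theta)W$. By a union bound over sets of cubes, this has probability at most $2^Me^{-(1-\theta)nW}$.

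The point $p$ in the claim is within $3r$ of some $z\in P$. This $z$ is deficient, and $A$ has an example within $4r\le\delta$ of it. At most $3^D$ pieces can come this close to one point, since their examples are $\delta$-separated. The claim applies to all but at most $k$ large pieces. So the expected number of large pieces is at most
$$k+3^D2^MV^{-1}e^{-(1-\theta)nW}. \tag{4}$$

Finally, condition on a given unlabeled example being at a point $x$ in a body. Choose a core point $p$ with $|x-p|<r$. If $p$ is full, then $x$ is within $2r$ of an example of $A(p)$, so $x$ belongs to a large piece. If $p$ is not full, then the empty cubes meeting $B(p,\rho)$ have total volume at least $V/4$. This has probability at most $2^Me^{-(n-1)V/4}$.

A misclassified example lies in a tendril, in a piece that is not large, or in a large piece with no labeled example. The first event has probability at most $\epsilon$, and we have just bounded the second. Lemma 3.4 and (4) bound the third. Since $W/V$ depends only on $D$ and $\delta/r$, the lemma follows. ∎

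**Proof of Theorem 5.1:** Write $z=1/(mW)$. Then $z\to\infty$ and $W\to0$.

(a) Take $J=\lceil m\ln z\rceil$ and $q=\lfloor z/\ln^2z\rfloor$. Then $JqW\to0$ and $(1-1/J)^m\to1$. Eventually $\epsilon q\ge1$, so Lemma 4.2 applies with $v=W$. Moreover,
$$q(1-W)^n\ge q\,z^{-(1-\eta)/(1-W)}\to\infty .$$
Hence $\mathrm{err}^*\ge1/2-o(1)$. Random guessing has error $1/2$.

(b) Apply Lemma 5.2 with $\theta$ chosen so that $(1-\theta)(1+\eta)>1$. The last term is at most $Cz^{1-(1-\theta)(1+\eta)}$, which tends to zero. The term before it tends to zero because $nW\to\infty$ and $W/V$ is fixed.

(c) Put $y=nW_0\ge(1+\eta)\ln z$. By (1),
$$\frac nm\,e^{-(n-1)W_0}\le2e^{W}z\,ye^{-y}\to0 .$$
Now apply Theorem 3.1(a). ∎

### 5.1 Discussion

The two sides of the threshold meet for a geometric reason. A straight tube can be severed by deleting volume $W$. The claim in Lemma 5.2 shows that no round region can be split into substantial parts by emptying appreciably less. Bends, branches and thick portions therefore cannot raise the threshold.

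When $D$ grows, parts (a) and (c) place the transition between $n^*$ and $n^*/(1-2r/\delta)\le2n^*$. The threshold is thus also sharp in arbitrary dimension if $r/\delta\to0$. We have not determined its exact location when $D\to\infty$ with $r/\delta$ fixed.

## 6. Conclusions

In the model of Blum and Chawla, graph mincut uses labeled and unlabeled data as efficiently as any algorithm can in the worst case. This holds up to absolute constants in every dimension. In fixed dimension, with scarce labels and fixed $\epsilon>0$, it holds with the exact leading constant for the number of unlabeled examples. The guarantees apply equally to Mincut-$\delta_0$, so the separation need not be known.

Three questions remain open. The first is the exact threshold in growing dimension. The second is the exact threshold when $\epsilon=0$, where Theorem 4.1 still applies but flat holes are not allowed. The third is whether the threshold stays the same under label noise.

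## References

Balister, P., Bollobás, B., & Sarkar, A. (2016). Barrier coverage. *Random Structures and Algorithms, 49*, 429–478.

Berend, D., & Kontorovich, A. (2012). The missing mass problem. *Statistics and Probability Letters, 82*, 1102–1110.

Blum, A., & Chawla, S. (2001). Learning from labeled and unlabeled data using graph mincuts. *Proceedings of the Eighteenth International Conference on Machine Learning* (pp. 19–26).

Bokowski, J., & Sperner, E. (1979). Zerlegung konvexer Körper durch minimale Trennflächen. *Journal für die reine und angewandte Mathematik, 311/312*, 80–100.

Burago, Yu. D., & Maz'ya, V. G. (1969). *Potential theory and function theory for irregular regions.* Consultants Bureau.

Chaudhuri, K., & Dasgupta, S. (2010). Rates of convergence for the cluster tree. *Advances in Neural Information Processing Systems 23* (pp. 343–351).

Chaudhuri, K., Dasgupta, S., Kpotufe, S., & von Luxburg, U. (2014). Consistent procedures for cluster tree estimation and pruning. *IEEE Transactions on Information Theory, 60*, 7900–7912.

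Federer, H. (1969). *Geometric measure theory.* Springer.

Kahle, M. (2011). Random geometric complexes. *Discrete and Computational Geometry, 45*, 553–573.

Penrose, M. D. (2003). *Random geometric graphs.* Oxford University Press.

Penrose, M. D., & Yang, X. (2025). On the components of random geometric graphs in the dense limit. arXiv:2501.02676.

Rigollet, P. (2007). Generalization error bounds in semi-supervised classification under the cluster assumption. *Journal of Machine Learning Research, 8*, 1369–1392.

Singh, A., Nowak, R., & Zhu, X. (2008). Unlabeled data: Now it helps, now it doesn't. *Advances in Neural Information Processing Systems 21.*

Tan, R., & Zang, Y. (2026). High-dimensional semi-supervised classification via the Fermat distance. arXiv:2604.23573.
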